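# BISECTION DIAGNOSTICS FOR FULL ADDITIVITY: A SHARP LOGARITHMIC BOUND UNDER BOUNDED BLOCK INFLUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projection diagnostics examine a multimodal predictor across two groups of inputs. A strictly additive baseline separates all $k$ input blocks. We bound the interaction that can remain hidden between these two notions. Consider any score on a product of finite sets. Let $\delta$ be the largest margin of a $2\times2$ checkerboard across a tested bisection, and let $L$ be the largest effect of changing one block. Both maxima range over the whole product. We prove that, at each threshold, some strictly additive classifier reproduces all decisions outside a score band of width $O((\delta+L)\log k)$. An explicit family of $\exp(O(\log^3k))$ bisections suffices. The constant is large but absolute, so the bound is independent of block sizes and of the joint input law. The logarithmic factor on $\delta$ is necessary, even for binary blocks with every bisection tested. Singleton and hierarchy cuts can miss a band of width proportional to $kL$. The proof combines topologically balanced recombination with a coupling that cancels differences between two input populations.

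## 1 INTRODUCTION

A fusion classifier depends on cross-modal interaction when no sum of unimodal scores reproduces its decisions. Empirical multimodally-additive projection (EMAP) probes this property across two input groups (Hessel & Lee, 2020). With more than two blocks, each group can retain interactions of its own.

Anonymous (2026) builds a paired comparison protocol on these bisections. That study gives an example in which every bisection projection predicts well while the fully additive projection is at chance. For many blocks, it suggests a linear budget of singleton and hierarchy cuts. Two questions follow. If no bisection reveals an interaction that matters for decisions, must a comparable strictly additive classifier exist? Which bisections need to be examined?

We answer the first question up to the influence of a single block and an optimal logarithmic factor. The diagnostic is a checkerboard: two inputs score highly, and both of their cross-pairings score lower. We show that a wide band of decisions with no additive representation forces such a checkerboard, unless one block has a large effect. The result holds for every score on a finite product, with margins measured in the worst case over that product.

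For the second question, we give a quasi-polynomial family of bisections that depends only on $k$. It attains the same worst-case factor, up to a constant, as all $2^{k-1}-1$ bisections. Singleton and hierarchy cuts can lose a factor of order $k$.

## 2 Related Work

**Projection and approximate additivity.** EMAP removes the non-additive part of a score under a product reference (Hessel & Lee, 2020). Its outcome depends on the reference and score scale (Anonymous, 2026). Stability theorems show that a set function with uniformly small mixed differences is close to an additive function (Kalton & Roberts, 1983; Chierichetti et al., 2015; Feige et al., 2017). Small checkerboard margins are a weaker hypothesis. A monotone transformation of an additive score has margin zero and can have large mixed differences.

**Separability from finitely many comparisons.** Two sets admit no additive separator exactly when they support populations with equal block marginals (Elgot, 1960; Taylor & Zwicker, 1999). A checkerboard is such a certificate with four points. In general, the shortest certificate can have length at least linear in $k$ (Gvozdeva & Slinko, 2011). Debreu (1960) derives additivity from separability for continuous orders on at least three essential connected factors. The finite analogue is false (Kraft et al., 1959). Einy & Haimanko (2026) study approximate weightedness for voting games with large player classes. Our theorem assumes no continuity, symmetry or exact separability. It shortens any certificate with a sufficiently large score margin to four points, possibly at another threshold.

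**Sources of the method.** Logarithmic mixing under random recombination is due to Rabani et al. (1998). Balancing with a few breakpoints follows Hobby & Rice (1965) and consensus halving (Simmons & Su, 2003). We also use the transport inequality of Marton (1986). Our lower bound adapts the entropy examples of Ribe (1979) and Casini & Papini (1993). The new step couples two populations and cancels their differences while keeping both sets of scores balanced.

## 3 Decision-Level Bisection Diagnostics

### 3.1 Widths and checkerboard margins

Let $X=X_1\times\dots\times X_k$, where $k\ge2$ and each $X_i$ is finite and nonempty. For example, $X_i$ can contain the feature vectors observed in block $i$. Let $f:X\to\mathbb R$ be a score. Its *block influence* $L(f)$ is the largest change caused by altering one block.

A *strictly additive* score has the form $s(x)=\sum_i s_i(x_i)$, with arbitrary functions $s_i$. The *additive width* $W(f)$ is the least $w\ge0$ such that every threshold $\theta$ admits a strictly additive $s$ with

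$$s<0\ \text{ on }\{f\le\theta\},\qquad s>0\ \text{ on }\{f>\theta+w\}. \tag{1}$$

A *cut* is a sign vector $\sigma\in\{\pm1\}^k$. The *bisection width* $W_\sigma(f)$ is defined by (1), with $s$ now a sum of arbitrary functions of the two sides of $\sigma$.

The cross-pairing $[x,x']_\sigma$ takes $x_i$ where $\sigma_i=1$ and $x'_i$ elsewhere. We call $[x,x']_\sigma$ and $[x,x']_{-\sigma}$ the *children* of $x,x'$. The *checkerboard margin* is

$$\chi_\sigma(f)=\max_{x,x'}\Big(\min\{f(x),f(x')\}-\max\{f([x,x']_\sigma),f([x,x']_{-\sigma})\}\Big). \tag{2}$$

A two-group additive score has the same sum over parents and children. Hence

$$0\le\chi_\sigma(f)\le W_\sigma(f)\le W(f). \tag{3}$$

### 3.2 A fixed family of cuts

Fix any ordering of the blocks and put $\kappa=\lceil\log_2k\rceil$. For $0\le\ell<\kappa$, define the digit cut $\xi^\ell_i=(-1)^{\lfloor(i-1)/2^\ell\rfloor}$. The family $\mathcal C_k$ contains:

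1. every cut with at most $\kappa^2$ sign changes;
2. every coordinatewise product $\xi^\ell\tau$ in which $\tau$ has at most three sign changes.

Thus $|\mathcal C_k|\le2k^{\kappa^2}+2\kappa k^3=\exp(O(\log^3k))$.

## 4 RESULTS

### 4.1 Checkerboards control the additive width

**Theorem 1** (Bisections and full additivity)**.** *There is an absolute constant $C$ such that every score $f$ on a product of $k\ge2$ finite sets satisfies*

$$\max_{\sigma\in\mathcal C_k}\chi_\sigma(f)\ \le\ W(f)\ \le\ C\Big(\max_{\sigma\in\mathcal C_k}\chi_\sigma(f)+L(f)\Big)\log_2k. \tag{4}$$

The proof starts from a high-scoring and a low-scoring population with equal block marginals. A small checkerboard margin protects only the better child of two high-scoring parents. We therefore choose cuts that give both children nearly equal scores. These cuts depend on the inputs, but remain close to random cuts. Repeated recombination then allows differences between the populations to cancel. After $O(\log k)$ rounds, two descendants differ in only boundedly many blocks. Section A gives the proof.

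### 4.2 Consequences for fusion comparisons

**Corollary 2** (Fusion advantage under any joint law)**.** *Let $\delta\ge0$. Suppose each $\sigma\in\mathcal C_k$ has a two-group additive score $g_\sigma$ such that, throughout $X$,*

$$f(x)>f(y)+\delta\ \Longrightarrow\ g_\sigma(x)>g_\sigma(y).$$

*Then, for every threshold $\theta$ and every joint law of inputs and binary labels, the accuracy of $\mathbf 1\{f>\theta\}$ exceeds that of the best strictly additive classifier by at most*

$$\Pr\{\theta<f\le\theta+C(\delta+L(f))\log_2k\}.$$

The scores $g_\sigma$ can be EMAP projections, each under its own reference. When the checkerboard margins vanish, the influence term can be exchanged for a small exceptional set of blocks.

**Corollary 3** (Classifiers without checkerboards)**.** *Let $h:X\to\{0,1\}$ satisfy $\chi_\sigma(h)=0$ for all $\sigma\in\mathcal C_k$. There are a set $H$ of $O(\log k)$ blocks and a strictly additive $s$ such that $h(x)=\mathbf 1\{s(x)>0\}$ whenever no change within $H$ alters $h(x)$.*

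Section C proves both corollaries.

### 4.3 Limits of bisection diagnostics

**Proposition 4** (Lower bounds)**.**

*(a) For every $k\ge4$, some $f$ on $\{0,1\}^k$ has $W_\sigma(f)\le2$ for every cut, $L(f)=O(k^{-1/2}\log k)$, and $W(f)\ge\log_2\lfloor\sqrt k\rfloor$.*

*(b) Some $f$ on three ternary blocks has $W_\sigma(f)=0$ for every cut and $W(f)=L(f)=1$.*

*(c) Fix a binary hierarchy on $k\ge6$ binary blocks. Some $f$ has $W_\sigma(f)=0$ for all singleton and subtree cuts, $L(f)=1$, and $W(f)\ge\lfloor k/6\rfloor$.*

Part (a) shows that the logarithmic factor on the margin is optimal. Part (b) shows that an influence term is required. Part (c) concerns the linear budget suggested by Anonymous (2026). Section B gives the constructions.

## 5 Discussion

First, the guarantee is pointwise. It therefore applies to dependent modalities without a density ratio between the evaluation law and a product reference. Its hypotheses are also pointwise. Sampled cross-pairs supply only lower bounds on $\chi_\sigma$ and $L$.

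Second, the additive score may change with the threshold. The theorem compares operating points and does not provide a single additive score with comparable AUC.

Third, the result concerns many blocks, such as tokens, patches or sensors. The constant from our proof is far too large for numerical use. We do not determine whether polynomially many cuts suffice, or whether the logarithm must also multiply $L$.

## 6 Conclusion

For scores with small block influence, four-point checkerboards determine the additive width within a logarithmic factor. A fixed quasi-polynomial family of cuts attains this factor, and testing every bisection cannot improve its order.

## A Balanced recombination and cancellation

Write $L=L(f)$, $\delta=\max_{\sigma\in\mathcal C_k}\chi_\sigma(f)$ and $\gamma=\delta+6L$. Append blocks with a single value so that $k=2^\kappa$. Every cut in the enlarged family restricts to a cut in the original family.

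We use two published results. The Borsuk–Ulam theorem states that a continuous odd map $S^3\to\mathbb R^3$ has a zero. Marton's inequality states that a law $\nu$ and a product law $\mu$ on $m$ coordinates admit a coupling with expected Hamming distance at most $\sqrt{(m/2)\,\mathrm{KL}(\nu\|\mu)}$.

### A.1 Balanced cuts and rounds

**Proposition 5** (Balanced cuts)**.** *Let $g_1,g_2,g_3:\{\pm1\}^k\to\mathbb R$ be odd. Suppose one sign flip changes $g_j$ by at most $c_j$. Then some $\tau$ with at most three sign changes satisfies $|g_j(\tau)|\le3c_j$ for all $j$.*

*Proof.* For $a\in S^3$, divide $[0,k]$ into four consecutive intervals with lengths $ka_j^2$ and signs $\operatorname{sgn}a_j$. Let $t_i(a)$ be the mean sign on the cell $[i-1,i]$. The map $t$ is continuous and odd. The multilinear extensions of the $g_j$ are odd, so they vanish together at some $t(a)$.

At most three cells contain a breakpoint in their interior. Let $\tau_i$ be the sign immediately to the right of $i-1$. Then $\tau$ has at most three sign changes. Each extension at $t(a)$ averages $g_j$ over vertices within Hamming distance three of $\tau$. The bound follows. □

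A *window of level $j$* is one of the $k/2^j$ consecutive intervals of $2^j$ blocks. For a random pair $Z=(x,y)\in X^2$, define the *imbalance*

$$\beta_j=\sum_{I\text{ of level }j}\mathrm{TV}(x_I,y_I),$$

where TV is the total variation distance between the two laws.

A *round* replaces the law of $Z$ as follows. Draw parents $(x,y)$ and $(x',y')$, each with the current law. They may be dependent. Choose cuts $\sigma,\rho\in\mathcal C_k$, possibly at random, such that

$$|f([x,x']_\sigma)-f([x,x']_{-\sigma})|\le6L,\qquad|f([y,y']_\rho)-f([y,y']_{-\rho})|\le6L. \tag{5}$$

Draw a fresh uniform sign $\epsilon$ and output $([x,x']_{\epsilon\sigma},[y,y']_{\epsilon\rho})$.

The round *respects level $\ell$* if each of $\sigma,\rho$ is always the product of a cut constant on level-$\ell$ windows and a cut with at most three sign changes.

**Proposition 6** (Effect of a round)**.**

*(a) If $f(x)\ge a$ and $f(y)\le b$ almost surely before a round, then $f(x)\ge a-\gamma$ and $f(y)\le b+\gamma$ afterwards.*

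*(b) A round preserves $\beta_0$. A round respecting level $\ell$ increases each $\beta_j$ with $j\le\ell$ by at most $6$.*

*(c) If $\beta_0=0$, then $\kappa$ rounds suffice to obtain $\beta_j\le6\kappa$ for all $j$.*

*Proof.* (a) By (2), one child of $x,x'$ scores at least $a-\delta$. Crossing two children along the same cut recovers their parents. Hence one child of $y,y'$ scores at most $b+\delta$. Now apply (5).

(b) Fix a window $I$ and replace $\sigma$ on $I$ by its sign at the first block of $I$. The child then copies $x_I$ or $x'_I$ according to a fair sign independent of the parents. It therefore has the old law on $I$. Thus the law of $x_I$ moves by at most the probability that $\sigma$ is nonconstant on $I$. At level $0$ this probability is zero. At level $j\le\ell$, these probabilities sum to at most three. The same argument applies to $y$.

(c) For $\ell=0,\dots,\kappa-1$, use independent parents and $\sigma=\rho=\xi^\ell\tau$. The two differences in (5) are odd functions of $\tau$, with $c_1=c_2=2L$. Proposition 5 therefore supplies a suitable $\tau$. This round respects level $\ell$.

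On a window of level $\ell+1$, replace $\tau$ by its first sign. The child then takes the two halves from different parents, assigned by a fair independent sign. Its law is the product of the old laws on the halves. Total variation is subadditive over products. Hence the new $\beta_{\ell+1}$ is at most the old $\beta_\ell$ plus $6$. By induction and (b), after $t$ rounds we have $\beta_j\le6t$ for every $j\le t$. □

### A.2 Cancelling differences

Fix a level $\ell$. The *record* $D$ of a pair has one entry for each window:

$$D_I=\begin{cases}(x_I,y_I),&x_I\ne y_I,\\ *,&x_I=y_I.\end{cases}$$

We always identify an entry $(a,a)$ with $*$. Other entries are *active*, and $|D|$ counts them. Write $\|D\|_2=(\mathbb E|D|^2)^{1/2}$.

**Proposition 7** (Contraction)**.** *There is an absolute constant $d_0>1$ with the following property. Suppose*

$$d_0\le d\le\kappa^{3/2},\qquad\|D\|_2\le d,\qquad\beta_\ell\le d^{3/4}.$$

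*Then at most $5\log_2d$ rounds, each respecting level $\ell$, give $\|D\|_2\le d^{9/10}$.*

*Proof.* Put $r=\lceil2\log_2d\rceil$, $t=\lceil\tfrac18\log_2d\rceil$ and $\Delta=d^{3/4}$. We use $2r+t\le5\log_2d$ rounds. All numerical inequalities below hold once $d_0$ is sufficiently large.

*Step 1: two ideal operations.* For records $D,D'$ and one sign $\eta_I$ per window, define $\phi(D,D',\eta)$ entry by entry.

- The *plain* operation returns $D_I$ if $\eta_I=1$ and $D'_I$ otherwise.
- The *splicing* operation differs only when the entries are active and have the form $D_I=(a,b)$, $D'_I=(b,c)$. It then returns $(a,c)$ if $\eta_I=1$ and $*$ otherwise.

Both operations are realised by cross-pairing. Use the cut $\eta$ for $x,x'$. For $y,y'$, use $\eta$ with its signs reversed on the spliced windows.

*Step 2: a round that imitates either operation.* Given two parents, let $A$ be the set of windows active in at least one, and put $m=|A|$.

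If $m\le d^{4/3}/3$, let $\xi$ have independent uniform signs on the windows of $A$ and sign $+1$ elsewhere. Let $S\subseteq A$ be the set of spliced windows, which is empty for the plain operation. For larger $m$, take $\xi\equiv1$ and $S=\varnothing$.

For a cut $\tau$, put $\sigma=\xi\tau$ and let $\rho$ be $\sigma$ reversed on $S$. Apply Proposition 5 to the two differences in (5) and to the difference between the record sizes of the two possible outputs. The third function is odd with $c_3=2$. The resulting cuts satisfy (5) and respect level $\ell$. They have at most $2d^{4/3}/3+3\le\kappa^2$ sign changes, so they belong to $\mathcal C_k$.

Call a window *broken* if $\tau$ is nonconstant on it. At most three windows are broken, and windows outside $A$ stay inactive. The two output sizes therefore sum to at most $|D|+|D'|+3$. They differ by at most six. Thus, always,

$$|D^{\rm new}|\le\tfrac12(|D|+|D'|)+5. \tag{6}$$

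In particular, throughout the construction $\|D\|_2\le d+25\log_2d\le2d$, and so $\mathbb Em^2\le16d^2$.

Condition on parents with $1\le m\le d^{4/3}/3$. Let $\tilde\eta\in\{\pm1\}^A$ list the signs of $\epsilon\sigma$ at the first block of each window in $A$. It is the product of $\xi$ and one of at most $2m^3$ patterns with at most three sign changes. Each value of $\tilde\eta$ therefore has probability at most $2m^3\,2^{-m}$. Marton's inequality couples it to uniform signs $\eta$ with expected disagreement at most

$$\sqrt{(m/2)\ln(2m^3)}\le2m^{2/3}.$$

Extend $\eta$ by fresh uniform signs outside $A$. For other values of $m$, draw all of $\eta$ afresh. The vector $\eta$ is then uniform and independent of the parents and of all earlier variables.

For small $m$, the output record agrees with $\phi(D,D',\eta)$ except at sign disagreements and broken windows. For large $m$, the records differ in at most $m$ entries. Writing $d_H$ for Hamming distance between records,

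$$\mathbb E\,d_H\big(D^{\rm new},\phi(D,D',\eta)\big)\le2(4d)^{2/3}+3+\frac{3\,\mathbb Em^2}{d^{4/3}}\le\Delta. \tag{7}$$

*Step 3: mixing.* Run $r$ plain rounds with independent parents. Carry an ideal record $\tilde D$ alongside each pair. Initially $\tilde D=D$, and each round updates it by $\phi$ with the signs $\eta$ from Step 2.

Under these signs, a parent's mismatch is inherited with probability $1/2$. By (7), the final expected mismatch $\mathbb E\,d_H(D,\tilde D)$ is at most $r\Delta$. The final ideal law has a direct description. Take $2^r$ independent copies of the initial record, and let each window copy its entry from an independently and uniformly chosen ancestor.

Let $Q$ be the product of the initial record's window marginals. We couple $\tilde D$ to $Q$. Condition on the ancestor choices, and let $G$ be the set of windows assigned to one ancestor.

For an active value $v$, let $p_I(v)$ be its initial probability at $I$. Let $q_I(v)$ be the probability that it occurs at $I$ with no other active entry in $G$. Define $q'_I(v)$ likewise under $Q$. Couple the two laws on $G$ to agree on each such outcome with probability $\min\{q_I(v),q'_I(v)\}$. Elsewhere, bound their distance by the sum of their sizes. The expected distance is at most

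$$2\sum_{I\in G}\sum_v\big(p_I(v)-\min\{q_I(v),q'_I(v)\}\big)\le2\sum_{I\ne J\in G}(\pi_{IJ}+\pi_I\pi_J).$$

Here $\pi_I$ and $\pi_{IJ}$ are the initial probabilities that the indicated windows are active, and the last sum is over ordered pairs.

Different groups are independent under both laws. Two windows share an ancestor with probability $2^{-r}$. The total expected distance is therefore at most $4d^2\,2^{-r}\le4$. Replace $\tilde D$ by this coupled sample from $Q$.

*Step 4: removing the ideal imbalance.* Call a random entry *balanced* if its two components have the same subprobability law on the event that it is active. Under $Q$, these two laws have equal mass. Their difference equals the difference between the initial laws of $x_I$ and $y_I$.

We can therefore balance entry $I$ by altering its second component with probability $\mathrm{TV}(x_I,y_I)$. Do this independently across windows. The ideal record now has independent balanced entries, and

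$$\mathbb E|\tilde D|\le d,\qquad\mathbb E\,d_H(D,\tilde D)\le r\Delta+4+\Delta\le(r+2)\Delta.$$

*Step 5: splicing.* Draw two ideal records, each with the current ideal law, coupled independently across windows. At each window, either both entries are $*$, or both are active and have the form $(a,b)$, $(b,c)$. Balance guarantees that this coupling exists. Draw each real parent from its conditional law given its ideal record. Both real parents then have the current law.

Run a splicing round and update the ideal record by $\phi$. The new ideal entries remain independent. They are balanced because $a$ and $c$ have the same law. Their expected total size is at most half its old value.

The operation $\phi$ acts separately on each window. By (7), an expected mismatch $M$ therefore becomes at most $2M+\Delta$. After $t$ such rounds,

$$\mathbb E|D|\le2^{-t}d+2^t(r+3)\Delta\le(2r+7)d^{7/8}.$$

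*Step 6: restoring the second moment.* Run $r$ further plain rounds with independent parents. By (6), the final size is at most $5r$ plus an average of $2^r$ independent copies of the size after Step 5. Each copy has second moment at most $4d^2$. Hence

$$\|D\|_2\le(2r+7)d^{7/8}+2d\,2^{-r/2}+5r\le d^{9/10}.$$

□

### A.3 Proof of Theorem 1

The lower bound is (3). Since $W(f)\le\max f-\min f\le kL$, bounded values of $k$ are absorbed into $C$. Assume that $\kappa$ is sufficiently large.

Suppose (1) fails for some $\theta$ and $w$. Both sets in (1) are then nonempty. Encode each block by a one-hot vector, so that strictly additive scores become affine functions. The two convex hulls must intersect. Consequently, there is a random pair with

$$f(x)>\theta+w,\qquad f(y)\le\theta,\qquad\beta_0=0.$$

Apply Proposition 6(c). Put

$$d_*=\kappa^{3/2},\qquad b=\lfloor\tfrac1{10}\log_2d_*\rfloor\ge\tfrac1{20}\log_2d_*.$$

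Start at level $\ell=\kappa$, where $|D|\le1\le d_*$. While $\ell>0$, apply Proposition 7 with $d=d_*$ and then lower the level to $\max\{\ell-b,0\}$. Lowering the level multiplies $|D|$ by at most $2^b\le d_*^{1/10}$. Thus $\|D\|_2\le d_*$ holds at each new level.

This descent uses at most $(2\kappa/b)\cdot5\log_2d_*\le200\kappa$ rounds. By Proposition 6(b), the imbalance at the current level and every lower level stays at most

$$6\cdot201\kappa\le\kappa^{9/8}=d_*^{3/4}.$$

Every application of Proposition 7 is therefore valid.

At level $0$, the imbalance remains exactly zero. Apply Proposition 7 with $d=d_*,\,d_*^{9/10},\,d_*^{(9/10)^2},\dots$ until the bound falls below $d_0$. This uses at most $50\log_2d_*\le\kappa$ further rounds.

Some outcome of the final pair now differs in at most $d_0$ blocks. There have been at most $202\kappa$ rounds. Proposition 6(a) gives, for that outcome,

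$$w-404\kappa\gamma\le f(x)-f(y)\le d_0L.$$

Hence $W(f)\le404\kappa(\delta+6L)+d_0L$, which proves (4). □

## B Lower-bound constructions

*Proof of Proposition 4(a).* Put $q=\lfloor\sqrt k\rfloor$ and arrange $q^2$ blocks in a square. Ignore the remaining blocks. Let $n_c$ count the ones in column $c$, and put $N=\sum_cn_c$. With $0\log0=0$, define

$$\Phi=N\log_2N-\sum_cn_c\log_2n_c,\qquad g=\frac{(N-q)\log_2q+\Phi}{q}.$$

Let $\psi$ clip real numbers to $[0,\log_2q]$, and set $f=\psi(g)$. Adding a one increases $\Phi$ by an amount between $0$ and $\log_2(eq^2)$. Thus $L(f)\le\log_2(eq^3)/q$.

For a cut $\sigma$, define $g_\sigma$ by replacing $\Phi$ with the sum of its values on the two sides. This score is additive across the cut. The quantity $\Phi$ is $N$ times the entropy of the column of a uniformly chosen one. Revealing its side lowers that entropy by between zero and one bit. Hence $0\le g-g_\sigma\le N/q$.

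If $N\ge2q$, both scores are at least $\log_2q$. It follows that $0\le f-\psi(g_\sigma)\le2$ everywhere. A threshold on $g_\sigma$ therefore separates $\{f\le\theta\}$ from $\{f>\theta+2\}$, so $W_\sigma(f)\le2$.

The $q$ indicators of columns have $f=0$. The $q$ indicators of rows have $f=\log_2q$. Every strictly additive score has the same sum over these two collections. Thus $W(f)\ge\log_2q$. □

*Proof of Proposition 4(b).* On $\{0,1,2\}^3$, let $f$ indicate coordinatewise domination of some cyclic shift of $(0,1,2)$. Every nontrivial cut isolates one block. Since $f$ is monotone in that block, its decision compares the block's value with a function of the other two. Hence $W_\sigma(f)=0$.

The three cyclic shifts have $f=1$, and the other three permutations have $f=0$. These collections have equal block marginals. Thus $W(f)=1=L(f)$. □

*Proof of Proposition 4(c).* The hierarchy has a subtree whose leaf set $A$ satisfies $k/3\le|A|\le2k/3$. Every singleton or subtree cut has one side contained in $A$ or in its complement.

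Put $m=\lfloor k/6\rfloor$. Select $2m$ blocks inside $A$ and $2m$ outside it. Let $f$ be the smaller of the two selected counts of ones, so that $L(f)=1$. For each tested cut, $f$ depends on one side only through a single count and is monotone in that count. As in (b), $W_\sigma(f)=0$.

The inputs with counts $(2m,0)$ and $(0,2m)$ have $f=0$. A cut halving both selected sets gives two children with $f=m$. By (3), $W(f)\ge m$. □

## C Decision guarantees

*Proof of Corollary 2.* A checkerboard with margin above $\delta$ would place both parents strictly above both children under $g_\sigma$. Their sums are equal, so this is impossible. Theorem 1 gives $W(f)\le C(\delta+L(f))\log_2k$. The classifier from (1) disagrees with $\mathbf 1\{f>\theta\}$ only within the stated band. □

*Proof of Corollary 3.* The family $\mathcal C_k$ contains every cut with at most three blocks on one side. For any two assignments to such a side, the absence of checkerboards means that one gives at least as large a value of $h$ in every context. In particular, each block has a *bottom* and a *top* value.

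Consider *extreme* inputs, in which every block is at its bottom or top. Write $i\succeq j$ if moving a top from block $j$ to a bottom block $i$ never lowers $h$. This is the usual desirability relation (Taylor & Zwicker, 1999). It is complete by the preceding paragraph. It is also transitive. If $i\succeq j\succeq l$, a top can move from $l$ to $i$ in two steps through $j$, ordered according to the state of $j$.

Put $r=\lceil C\log_2k\rceil$. If $k\le2r$, take $H$ to contain every block and choose a constant $s$. Otherwise, let $H$ contain the $2r$ most desirable blocks, arranged in pairs. For $0\le j\le r$, let $h_j$ be $h$ with the first $j$ pairs fixed at top and the rest of $H$ at bottom. Define $F=\sum_{j=0}^rh_j$.

The functions $h_j$ increase with $j$, so they indicate the upper level sets of $F$. A checkerboard of $h_j$ gives a checkerboard of $h$. Therefore $\chi_\sigma(F)=0$ throughout $\mathcal C_k$.

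We claim that $h_j(x)\le h_{j+1}(x')$ whenever $j<r$ and $x,x'$ differ only in a block $l\notin H$. This is immediate if $h_j\equiv0$ or $h_{j+1}\equiv1$. Otherwise, let $a,b$ be pair $j+1$.

The function $h_j$ equals one when all blocks outside $H$ are at top. Moving the top from $l$ to $a$ and raising $b$ gives an extreme input with $l$ at bottom and $h_{j+1}=1$. Choose such an input $u$ with the fewest tops outside $H$. Since $h_{j+1}\not\equiv1$, it has a top block $i\notin H$. Lowering $i$ makes $h_{j+1}$ zero.

Since $a\succeq l$ and $b\succeq i$, the function $h_j$ is zero at $u$ with $l$ raised. On blocks $(a,b,l)$, the assignment (top, top, bottom) thus beats (bottom, bottom, top) in one context. It is therefore at least as good in every context. Monotonicity in block $l$ proves the claim.

The claim gives $L(F)\le1$, so Theorem 1 gives $W(F)\le r$. Some strictly additive $s$ is therefore negative on $\{F=0\}$ and positive on $\{F=r+1\}$. If no change within $H$ alters $h(x)$, then $F(x)=(r+1)h(x)$. The conclusion follows. □
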